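# Distributed Tracking from Noisy Values of an Unknown Family of Losses with a Hidden Drifting State

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Agents in a network measure their losses at chosen points, under unknown but bounded noise. The losses depend on a hidden $p$-dimensional state that drifts by at most $\delta$ per step, and the form of this dependence is unknown. We assume that the losses are Lipschitz in the state, that finitely many loss differences determine the minimizer of their sum in a Lipschitz way, and that the sum grows at least like a power $q\ge2$ and has level sets of bounded eccentricity. Convexity is not required. For a fixed network and fixed dimensions, the minimax time-averaged root mean square error over $T$ steps is, up to logarithms,**

$$\max\big\{T^{-\frac1{2q}},\ \min\{\delta^{\frac1{2q+1}},T^{-\frac1{2q+p}}\},\ \delta^{\frac13}\big\}.$$

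**One algorithm attains this rate without knowing $\delta$, $p$ or $q$. If the drift and the noise do not react to the agents and the minimizer is not constant, a second algorithm, which is given $\delta$, has a long-run worst-case error within a factor $1+o(1)$, as $\delta\to0$, of the best possible with full knowledge of the family. Averaging over time is necessary: at the worst late instants, no algorithm can guarantee an order better than $\delta^{1/(2q+1)}$.**

## I. INTRODUCTION

Networks of sensors and controllers often have to follow a moving optimum when only noisy values of the losses are available. The standard tools are finite-difference stochastic approximation [2] and simultaneous perturbation stochastic approximation (SPSA) [3]. Randomized probes tolerate noise with no useful statistical properties [4], and a constant step-size gives the ability to track [5]. Other tracking procedures are studied in [6], [7].

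Erofeeva, Granichin, Amelina, Ivanskiy and Jiang [1] combine SPSA with consensus in order to relax strong convexity. In their model the losses belong to a fixed family $\{f^i_\xi\}$ whose index $\xi_t$ is outside the agents' control. The index may be time itself or a finite-dimensional vector, and their analysis treats the two cases alike. This paper asks what accuracy is possible when the index is finite-dimensional and drifts slowly.

The usual calculation is pessimistic. From $m$ noisy values, the minimizer of a smooth strongly convex function can be located only to order $m^{-1/4}$ [8]. For a minimum of order $q$ the rate is $m^{-1/(2q)}$. Balancing this against the lag $m\delta$ gives $\delta^{1/(2q+1)}$. Strong convexity together with noisy *gradients* gives the much smaller error $\delta^{1/3}$ [9].

We show that, under the assumptions of Section V, the usual calculation describes only a transient. After a time polynomial in $1/\delta$, function values alone give a time-averaged error of order $\delta^{1/3}$, up to logarithms, for every $p$ and $q$. We determine the whole transition, with matching lower bounds. For non-reacting environments we then show that ignorance of the family does not even change the leading constant. Finally, we show that this gain cannot be guaranteed in the worst-instant criterion of [1].

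The closest minimax results concern non-stationary bandit optimization [10], [11]. They bound regret, which also charges for the probes, and they do not exploit a fixed family. Contextual bandits [12] reuse experience, but their context is observed. Long-term memory for experts [13] concerns a finite pool under full information. Shifts of a curve of unknown shape can be estimated at the parametric rate [14], but there the action of the state on the function is known. Here neither the state nor its action is known. To my knowledge, the minimax error for this problem has not been determined before.

Several ideas are borrowed. Cancelling arbitrary noise by randomization follows [4]. Identifying a state from finitely many experiments is in the spirit of [15], and the coarse-to-fine adaptation is related to [12], [16]. The sharp result uses an effect known from [17]: across a population, unbiased polynomial statistics of $m$ samples resolve the scale $1/m$ instead of $1/\sqrt m$. We construct a polynomial kernel that keeps this resolution, and its sign, under arbitrary slow drift.

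Sections II and III give the notation and the problem. Section IV describes two algorithms, Section V states the results, and Section VI gives an example. Section VII concludes. The proofs are in the Appendix.

## II. MATHEMATICAL PRELIMINARIES

The agents $i=1,\dots,n$ are the nodes of a fixed, known, strongly connected digraph. A message crosses one arc per instant, and its size is not restricted. By forwarding, all data from instants up to $t-n$ are therefore known to every agent at instant $t$.

Let $X=[0,1]^d$ and $\Xi=[0,1]^p$, and let $\Pi$ be the projection onto $X$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the maximum norm. Fix a dense sequence of distinct *reference points* $s_0,s_1,\dots$ in $X$.

Besides textbook facts of probability and analysis, we use two results.

*Exponential weights* [18, Theorem 2.2]. Suppose that $H$ experts incur losses in $[-G,G]$ during $E$ rounds. Weight each expert proportionally to $\exp(-E^{-1/2}\times\text{its past total loss})$. Then the total weighted loss exceeds that of any expert by at most $\sqrt E(\log H+G^2/2)$.

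*Minimax theorem* [19]. If $\mathcal C$ is a convex set of continuous functions on a compact metric space $\Omega$, then $\inf_{g\in\mathcal C}\max_\Omega g=\max_P\inf_{g\in\mathcal C}\int g\,dP$, where $P$ ranges over the probability measures on $\Omega$.

## III. PROBLEM STATEMENT

At instant $t$, agent $i$ announces an estimate $\hat\theta^i_t\in X$, chooses a probe $x^i_t\in X$, and observes

$$y^i_t=f^i_{\xi_t}(x^i_t)+v^i_t. \tag{1}$$

The state $\xi_t\in\Xi$ and the noise $v_t^i$ are not observed. We call the sequence $(\xi_t,v_t)$ the *environment*. Put

$$F_\xi=\sum_i f^i_\xi,\qquad \theta(\xi)=\arg\min_X F_\xi,\qquad\theta_t=\theta(\xi_t).$$

In a *distributed algorithm*, each decision of an agent is a Borel function of a random seed and of the earlier measurements that can have reached that agent. The *error* over $T\ge2$ instants is

$$e_T=\Big(\frac1{nT}\sum_{t=1}^T\sum_{i=1}^n\mathbb E|\hat\theta^i_t-\theta_t|^2\Big)^{1/2}. \tag{2}$$

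As in [1], the probes carry no cost. The task is to make $e_T$ small without knowing the family $f=\{f^i_\xi\}$.

The noise can hide the level of a loss, but it cannot hide the differences

$$z^{i,j}(\xi)=f^i_\xi(s_j)-f^i_\xi(s_0).$$

We call a finite vector of these differences a *fingerprint*. Both algorithms use it in place of the state.

## IV. FINGERPRINT-BASED TRACKING ALGORITHMS

### A. Multiscale algorithm

Put $L=\lceil\log_2T\rceil$, $U=\{-L,\dots,L\}^d$, $h_l=2^{-l}$ and $m_l=L^54^l$. Level $l\in\{1,\dots,L\}$ is *active* at instants $t\ge m_l+n$. Each level keeps a list of prototypes, initially empty.

At instant $t$, all agents compute the same points $a_{t,0}=0,a_{t,1},\dots,a_{t,L}$ as described below, and announce $a_{t,L}$. Each agent then makes an independent random choice.

- With probability $1/2$ it draws $j$ uniformly from $\{0,\dots,L\}$ and probes $s_j$.
- Otherwise it draws $(l,u)$ uniformly from $\{1,\dots,L\}\times U$ and probes $\Pi(a_{t,l-1}+h_lu)$.

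It broadcasts its choice and its measurement. For $1\le j\le L$ define

$$\zeta^{i,j}_t=2(L+1)\,y^i_t\big(\mathbf 1\{i\text{ drew }j\}-\mathbf 1\{i\text{ drew }0\}\big).$$

At an inactive level, $a_{t,l}=a_{t,l-1}$. At an active level there are three steps.

1. Let $\hat z_{t,l}$ be the average of $\zeta_\tau$ over the $m_l$ instants ending at $t-n$.
2. The *label* is the index of the first prototype within $h_l$ of $\hat z_{t,l}$ in $\|\cdot\|_\infty$. If there is none, append $\hat z_{t,l}$ to the list and use its index. The *key* of instant $t$ is the triple $(l,\text{label},a_{t,l-1})$.
3. For $u\in U$, let $S(u)$ be the sum of all $y^i_\tau$ such that $\tau\le t-n$, instant $\tau$ had this key, and agent $i$ drew $(l,u)$ at $\tau$. Set

$$a_{t,l}=\Pi\big(a_{t,l-1}+h_l\arg\min_uS(u)\big), \tag{3}$$

breaking ties lexicographically. We call this Algorithm A. It uses only $n$, $d$ and $T$.

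### B. Asymptotically exact algorithm

Algorithm B is also given $\delta$, and is defined for small $\delta$ and large $T$. It compares candidate trackers by their distance to $\theta_t$, although $\theta_t$ is never observed. Put

$$m=\lceil\delta^{-9/20}\rceil,\qquad J=\lceil\delta^{-1/20}\rceil,\qquad N=\lceil\log(1/\delta)\rceil .$$

Let $\rho_1,\dots,\rho_M$ be the numbers $J+1,\dots,m$ followed by $2m$ further copies of $m$. Define the multi-affine polynomial

$$Q(x_1,\dots,x_{2M})=\prod_{k=1}^M\Big(1-\frac{x_{2k-1}}{\rho_k}\Big)\Big(1+\frac{x_{2k}}{\rho_k}\Big). \tag{4}$$

A *cell* is an integer array $\nu=(\nu^{i,j})_{i\le n,\,1\le j\le N}$ with entries in $[-m/4,m/4]$.

*Tests.* A test takes $W=2MN+1$ instants, and all its random draws are independent. For each $j=1,\dots,N$ in turn, every agent $i$ repeats the following for $k=1,\dots,2M$. It tosses a fair coin, and either probes $s_j$ and records $Z^{i,j}_k=2y$, or probes $s_0$ and records $Z^{i,j}_k=-2y$. Each cell receives the weight

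$$\hat w_\nu=\prod_{i,j}\frac1{\sqrt{\pi J}}\,Q\Big(\big(\tfrac m{16}Z^{i,j}_k-\nu^{i,j}\big)_{k\le2M}\Big). \tag{5}$$

At the last instant each agent probes a uniform point $x^i$ of $\Gamma=X\cap m^{-1}\mathbb Z^d$. Put $\hat F(x)=|\Gamma|\sum_iy^i\mathbf 1\{x^i=x\}$. The *table entry* $\Theta(\nu)$ is a point $x\in\Gamma$ minimizing the sum of $\hat w_\nu\hat F(x)$ over all earlier tests.

*Rules.* A *rule* is a deterministic distributed algorithm of finite length in which every decision is $\Pi$ applied to a polynomial map, with rational coefficients, of the available measurements. List all rules as $\pi_1,\pi_2,\dots$, with repetitions if necessary, so that $\pi_k$ has length at most $k$.

*Schedule.* Let $H=\lceil\log\log T\rceil$. A *block* consists of $H!$ working instants followed by $W+n$ spare ones. A rule is run in a block by restarting it until the working instants are filled. An *epoch* consists of $H$ blocks. There are $E=T^{1-o(1)}$ complete epochs.

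In each epoch, draw a uniform working instant $\tau$ and an independent uniform $I\in\{1,\dots,H\}$. In the block containing $\tau$, run $\pi_I$ up to $\tau$, perform a test, and share the data. Charge $\pi_I$ the loss

$$H\sum_\nu\hat w_\nu\,\frac1n\sum_i|\hat\theta^i_\tau-\Theta(\nu)|^2, \tag{6}$$

and charge the other rules zero. In the other blocks, run a rule drawn by exponential weights from the charges of the earlier epochs. Unspecified decisions are arbitrary.

## V. ASSUMPTIONS AND MAIN RESULTS

Fix an integer $K\ge1$ and numbers $q\ge2$, $c_v>0$ and $\delta\in(0,1]$.

*1:* The functions $f^i_\xi$ are continuous, $|f^i_\xi(x)|\le1$, and $|f^i_\xi(x)-f^i_{\xi'}(x)|\le K|\xi-\xi'|$.

*2:* The minimizer is jointly observable:

$$|\theta(\xi)-\theta(\xi')|\le K\max_{i\le n,\ j\le K}|z^{i,j}(\xi)-z^{i,j}(\xi')| .$$

*3:* Whenever $|x-\theta(\xi)|\ge K|x'-\theta(\xi)|$,

$$F_\xi(x)-F_\xi(x')\ge K^{-1}|x-\theta(\xi)|^q .$$

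*4:* The initial state is arbitrary, $|\xi_t-\xi_{t-1}|\le\delta$, and $|v^i_t|\le c_v$. The pair $(\xi_t,v_t)$ may depend on the entire past. The agents' random draws at instant $t$ are independent of this pair and of the past.

*Examples.* Assumption 3 holds for large $K$ if $F_\xi(x)-\min F_\xi$ lies between two fixed positive multiples of $|x-\theta(\xi)|^q$. This permits vanishing curvature and many local minima. It is a condition on the sum only, so the agents need no common minimizer.

Assumption 2 holds for large $K$ under the following conditions:

- $\theta(\cdot)$ is Lipschitz, and $f^i$ and $\nabla_\xi f^i$ are jointly continuous;
- no two distinct states give all agents the same losses up to additive constants;
- at no state is a derivative in $\xi$, along a nonzero direction, constant in $x$ for all agents.

Indeed, take a pair of states violating Assumption 2 for each $K$, and pass to a subsequence along which the states and the direction between them converge. Distinct limits contradict the second condition, and equal limits contradict the third.

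*Definition.* Let $R_T(\mathcal A,f,\delta)$ be the supremum of $e_T$ for algorithm $\mathcal A$ over the *deterministic* environments satisfying Assumption 4. It also bounds $e_T$ for random environments independent of the seed. The *oracle error* is

$$V(f,\delta)=\inf_T\inf_{\mathcal A}R_T(\mathcal A,f,\delta),$$

where the distributed algorithm $\mathcal A$ may depend on $f$, $\delta$, $c_v$ and $T$.

Below, $c,C>0$ may depend on $n,d,p,q,K,c_v$ and the reference points, but not on $T$ or $\delta$. Denote

$$\varepsilon=\max\big\{T^{-\frac1{2q}},\ \min\{\delta^{\frac1{2q+1}},T^{-\frac1{2q+p}}\},\ \delta^{\frac13}\big\}. \tag{7}$$

**Theorem 1.** *If Assumptions 1–4 hold, then Algorithm A satisfies $e_T\le C(\log T)^{d+4}\,\varepsilon$.*

**Theorem 2.** *The following bounds hold for all $T\ge2$, all $\delta\in(0,1]$ and every algorithm $\mathcal A$, even a centralized one.*

*(a) If $f$ satisfies Assumptions 1–3 and $\theta(\cdot)$ is not constant, then $R_T(\mathcal A,f,\delta)\ge c_f\,\delta^{1/3}$, where $c_f>0$ depends only on $f$ and $c_v$.*

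*(b) If $K\ge K_0$, where $K_0$ depends only on $d,p,q$ and the reference points, then $R_T(\mathcal A,f,\delta)\ge c\,\varepsilon$ for some $f$ satisfying Assumptions 1–3. Its losses are convex, have Lipschitz gradients and share a minimizer.*

**Theorem 3.** *If $f$ satisfies Assumptions 1–3 and $\theta(\cdot)$ is not constant, then Algorithm B satisfies*

$$\lim_{\delta\to0}\ \frac{\limsup_{T\to\infty}R_T(\mathrm B,f,\delta)}{V(f,\delta)}=1 .$$

**Theorem 4.** *If $K\ge K_0$, then for every $\delta\in(0,1]$ there are two families satisfying Assumptions 1–3 with the following property. For every infinite-horizon algorithm, one of them and some environment satisfying Assumption 4 give*

$$\limsup_{t\to\infty}\Big(\frac1n\sum_i\mathbb E|\hat\theta^i_t-\theta_t|^2\Big)^{1/2}\ge c\,\delta^{\frac1{2q+1}} .$$

*Remarks.* 1. Theorems 1 and 2 give four regimes, up to logarithms.

| Horizon $T$ | Minimax error | Limiting factor |
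|---|---|---|
| up to $\delta^{-2q/(2q+1)}$ | $T^{-1/(2q)}$ | finding one minimizer |
| then up to $\delta^{-(2q+p)/(2q+1)}$ | $\delta^{1/(2q+1)}$ | the state keeps reaching new regions |
| then up to $\delta^{-(2q+p)/3}$ | $T^{-1/(2q+p)}$ | learning the map $\theta(\cdot)$ |
| beyond | $\delta^{1/3}$ | locating the state |

2. With a known family, the error $O(\delta^{1/3})$ is attainable at every late instant. Estimate the fingerprint of Assumption 2 over $\lceil\delta^{-2/3}\rceil$ instants, and output the minimizer of the best-fitting state. So knowledge of the family changes the exponent in the worst-instant criterion (Theorem 4), while it leaves even the leading constant of the long-run average unchanged (Theorem 3).

3. Some identifiability condition is unavoidable. Identically zero losses are convex and have every point as a common minimizer, but they reveal nothing about a designated moving point.

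## VI. EXAMPLE

We give an analytical example that extends the sensor network simulated in [1]. Let $n=d$, and let each agent sense one coordinate:

$$f^i_\xi(x)=\alpha_i(\xi)\,(x_i-g_i(\xi))_+^q+\beta_i(\xi)\,(g_i(\xi)-x_i)_+^q .$$

Here $g_i:\Xi\to[1/4,3/4]$ and $\alpha_i,\beta_i:\Xi\to[1/2,1]$ are arbitrary Lipschitz functions. The losses may be asymmetric and may deform as they move. For $q>2$ their curvature vanishes at $\theta=g$. The agents are not told this formula.

Assumptions 1 and 3 are immediate. For Assumption 2, take three reference points whose $i$-th coordinates satisfy $3/4<r_1<r_2<r_3$. Their loss differences determine

$$\int_{r_2}^{r_3}(r-g_i)^{q-1}dr\Big/\int_{r_1}^{r_2}(r-g_i)^{q-1}dr .$$

The logarithmic derivative of this ratio in $g_i$ is $q-1$ times the difference between weighted averages of $1/(r-g_i)$ over $[r_1,r_2]$ and over $[r_2,r_3]$. It is positive, and by compactness it is bounded away from zero. Hence $g_i$ is a Lipschitz function of the fingerprint.

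For $q=4$ and $p=2$, the usual balance gives $\delta^{1/9}$. The bound for Algorithm A starts to improve on this at $T\approx\delta^{-10/9}$ and reaches $\delta^{1/3}$ at $T\approx\delta^{-10/3}$, up to logarithms.

## VII. CONCLUSIONS

Under Assumptions 1–4, the flatness of the minimum and the dimension of the hidden state determine how long a network must learn. They do not affect the long-run exponent of its time-averaged error. For slow, non-reacting environments, the family can be learned with asymptotically no loss of accuracy.

These are results about attainable accuracy. We have not optimized communication, memory, or the dependence on $n$ and $d$. Algorithm B is enumerative, and we give no useful bound on its transient. Assumption 3 excludes minima with different orders of flatness in different directions, and that case remains open.

## APPENDIX

### A. Proof of Theorem 1

By enlarging $C$, we may assume that $L$ exceeds any fixed constant and that $L^2\varepsilon\le1$. Let $l^*\ge0$ be the largest integer with $h_{l^*}\ge L^2\varepsilon$. Then $l^*\le L$ and $h_{l^*}\le2L^2\varepsilon$. Write $z=(z^{i,j})_{i\le n,\,j\le L}$.

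*Step 1: concentration.* Given the past and $(\xi_t,v_t)$, the mean of $\zeta_t$ is $z(\xi_t)$, because the noise cancels. Also $\|\zeta_t\|_\infty\le CL$. By Azuma's inequality, a coordinate of $\hat z_{t,l}$ differs from the window average of $z(\xi_\tau)$ by at most $CL^2/\sqrt{m_l}\le h_l/6$, except with probability $2e^{-L^2/2}$.

For $l\le l^*$ we have $\delta\le h_l^3/L^6$, so the lag adds at most $2K\delta(m_l+n)\le h_l/6$. Hence, at active levels $l\le l^*$,

$$\|\hat z_{t,l}-z(\xi_t)\|_\infty\le h_l/3 . \tag{8}$$

Now fix a key $(l,\text{label},a)$, an element $u\in U$ and a number $k\le T$. Whether an instant has this key is decided before its random draws. After the first $k$ visits to the key, Azuma's inequality therefore gives

$$\Big|S(u)-\frac1{2L|U|}\sum_{\text{visits }\tau}\Big(F_{\xi_\tau}\big(\Pi(a+h_lu)\big)+\sum_iv^i_\tau\Big)\Big|\le CL\sqrt k, \tag{9}$$

with the same exceptional probability. The noise term in (9) does not depend on $u$.

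Labels are at most $T$, and $a$ lies in $X\cap h_{l-1}\mathbb Z^d$. So there are polynomially many events in $T$, and (8) and (9) hold simultaneously with probability at least $1-C/T$. The complement contributes at most $C\varepsilon^2$ to $e_T^2$. We now work on this event.

*Step 2: labels.* Fix $1\le l\le l^*$ and write $h=h_l$. By (8) and Assumption 2, two instants with the same label have minimizers within $3Kh$ of each other.

Prototypes are more than $h$ apart. By (8) and Assumption 1, the states at which they were created are more than $h/(6K)$ apart. These states lie in $\Xi$, on a path of length at most $T\delta$. So the number of labels is at most $CP(h)$, where

$$P(h)=\min\{h^{-p},\,1+T\delta/h\}.$$

*Step 3: mistakes.* Put $A=K(\sqrt d+3K)+3K$. Call level $l$ *accurate* at $t$ if $|a_{t,l}-\theta_t|\le Ah_l$. Level 0 is always accurate.

Suppose that level $l-1$ is accurate at $t$, while level $l$ is active and inaccurate. The point $x^*\in X\cap h\mathbb Z^d$ nearest to $\theta_t$ is a candidate in (3), since $L\ge2A+\sqrt d$. At every earlier visit $\tau$ to the current key,

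$$|a_{t,l}-\theta_\tau|\ge(A-3K)h\ge K|x^*-\theta_\tau| .$$

Assumption 3 gives $F_{\xi_\tau}(a_{t,l})-F_{\xi_\tau}(x^*)\ge h^q/K$. Since $a_{t,l}$ was chosen over $x^*$, (9) shows that the key had at most $CL^{2d+4}h^{-2q}$ visits up to $t-n$.

For each label, only $C$ lattice points can occur as an accurate $a_{t,l-1}$. Hence $l$ is the first inaccurate level at no more than

$$m_l+n+CP(h)\big(L^{2d+4}h^{-2q}+n\big)\le CL^{2d+4}P(h)h^{-2q}$$

instants. At each of them the final error is at most $Ah_{l-1}+\sqrt dL\sum_{k\ge l}h_k\le CLh$. If all levels up to $l^*$ are accurate, the same bound gives an error of at most $CL^3\varepsilon$.

*Step 4: summation.* The function $P(h)h^{2-2q}$ is decreasing, and $h_l\ge\varepsilon$ for $l\le l^*$. Moreover, $P(\varepsilon)\varepsilon^{-2q}\le2T$. If $\varepsilon\ge T^{-1/(2q+p)}$, this follows from the first entry of $P$. Otherwise $\varepsilon\ge\max\{T^{-1/(2q)},\delta^{1/(2q+1)}\}$, and it follows from the second. Summing over at most $L$ levels gives $e_T^2\le CL^{2d+7}\varepsilon^2$. ∎

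### B. Proof of Theorem 2

Let the noises be independent with density $\varphi(v)=(2/c_v)\cos^2(\pi v/c_v)$ on $|v|\le c_v/2$. A lower bound on average over random environments independent of the seed is also a lower bound on $R_T$.

**Lemma 1.** *There is $c_0>0$ with the following property. Suppose that two deterministic sequences of losses differ at instant $t$ by at most $\gamma_t$, uniformly in $x$ and $i$, and that $\sum_t\gamma_t^2\le c_0$. Then, for any algorithm, the two laws of the seed and the measurements are within $1/2$ in total variation.*

*Proof.* The function $\sqrt\varphi$ is Lipschitz and compactly supported. So the Hellinger affinity of the two conditional laws at instant $t$ is at least $1-C\gamma_t^2$, whatever the probes are. Integrating backwards in time bounds the total affinity below by $1-C\sum\gamma_t^2$. The total variation is at most $(1-\text{affinity}^2)^{1/2}$. ∎

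We also use the usual two-point bound. If two laws are within $3/4$ in total variation and their targets are at distance $\Delta$, then the two mean squared errors of any estimate sum to at least $\Delta^2/8$.

*Part (a).* Take a segment in $\Xi$ whose endpoints have different minimizers. Subdividing it shows that, for all small $h$, there is a segment of length at most $h$ whose endpoints have minimizers at least $c'h$ apart, where $c'>0$ depends on $f$. Take $h=c''\delta^{1/3}$ with $c''$ small.

Divide time into slots of length $3\lceil h/\delta\rceil$. In each slot the state moves from the midpoint to an independent random endpoint, stays there for a third of the slot, and returns. Changing one choice gives $\sum\gamma_t^2\le C(h^3/\delta+h^2)\le c_0$. Apply the two-point bound to each slot with the other choices fixed. The averaged squared error is at least a constant multiple of $h^2$ on a fixed fraction of the instants. If $T$ is shorter than one slot, keep the state at a random endpoint instead.

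*The families for part (b).* Choose a ball $B(x^\circ,3h^\circ)\subset X$ that avoids $s_0,\dots,s_p$. Choose smooth functions $b_1,\dots,b_p$ that vanish on $B(x^\circ,2h^\circ)$ and satisfy $b_j(s_k)=\mathbf 1\{j=k\}$ for $0\le k\le p$. Let $\chi:\mathbb R^d\to[0,1]$ be smooth, equal to 1 on $B(0,1)$ and to 0 outside $B(0,2)$. Let $\mathbf e$ be a unit vector.

For $h\le h^\circ$ and a 1-Lipschitz function $w:\Xi\to[-h,h]$, put $f^i=0$ for $i>1$ and

$$f^1_\xi(x)=(2+\sqrt d)^{-q}\Big(\big|x-x^\circ-\eta\, w(\xi)\,\chi\big(\tfrac{x-x^\circ}h\big)\mathbf e\big|^q+\eta\sum_{j=1}^p\xi^{(j)}b_j(x)\Big). \tag{10}$$

Here $\xi^{(j)}$ are the coordinates of $\xi$, and $\eta>0$ is a small constant independent of $h$ and $w$.

Put $\theta(\xi)=x^\circ+\eta w(\xi)\mathbf e$. On $B(x^\circ,h)$ the bracket equals $|x-\theta(\xi)|^q$. Elsewhere it equals $(1+O(\eta))|x-x^\circ|^q$, and its Hessian differs from that of $|x-x^\circ|^q$ by $O(\eta)|x-x^\circ|^{q-2}$. So the loss is convex, has a Lipschitz gradient, and is comparable to $|x-\theta(\xi)|^q$.

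For $j\le p$, the difference $z^{1,j}$ is an affine function of $\xi^{(j)}$ with a fixed nonzero slope. Thus Assumptions 1–3 hold for all $K\ge K_0$, with $K_0$ independent of $h$ and $w$. Changing $w$ changes the loss by at most $Ch^q$, and only at the states where $w$ changes.

*Part (b).* Let $\varepsilon_1$ be (7) without its last entry, and let $h=c\varepsilon_1$ with $c$ small. Part (a), applied to one fixed family (10) with nonconstant $w$, gives the bound $c\delta^{1/3}$. So it suffices to prove a bound of order $h$ when $h\ge\delta$. Let

$$G=\max\big\{1,\lfloor\min\{(2h)^{-p},T\delta/(8h)\}\rfloor\big\}.$$

Choose distinct points $\xi^1,\dots,\xi^G$ in $\Xi\cap2h\mathbb Z^p$, consecutive ones being at distance $2h$. With independent random signs $\omega_k$, put

$$w(\xi)=\sum_k\omega_k\,(h-|\xi-\xi^k|)_+ .$$

Divide time into $G$ nearly equal slots. In slot $k$ the state rests at $\xi^k$ for half of the time and then, if $k<G$, moves to $\xi^{k+1}$. The speed limit allows this, since $T/G\ge8h/\delta$ when $G\ge2$.

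The sign $\omega_k$ affects at most $4T/G$ instants. Changing it gives

$$\sum_t\gamma_t^2\le\frac{CTh^{2q}}G\le C\min\big\{Th^{2q},\ \max\{Th^{2q+p},h^{2q+1}/\delta\}\big\}\le c_0 .$$

During the rest at $\xi^k$, changing $\omega_k$ moves the minimizer by $2\eta h$. The two-point bound, averaged over the other signs and summed over the slots, gives an averaged squared error of at least $ch^2$. Some choice of the signs attains this average. ∎

### C. Proof of Theorem 3

Throughout this proof, $\delta$ is sufficiently small and the environment is deterministic. Put $r=J/m\asymp\delta^{2/5}$ and $\vartheta=3^{-J}$. The point of the construction is that $r=o(\delta^{1/3})$.

**Lemma 2.** *Suppose that $|x|\le3m/8$ and that all arguments of $Q$ are within $1/J$ of $x$. Put $\sigma=\sum_k\rho_k^{-2}=J^{-1}(1+O(1/J))$.*

*(a) If $|x|\ge J$, then $|Q|\le Cm^24^{-J}$.*

*(b) If $|x|<J$, then $0\le Q\le(1+CJ^{-1/2})e^{-\sigma x^2}$.*

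*(c) If $|x|\le J^{3/5}$, then $Q\ge(1-CJ^{-1/2})e^{-\sigma x^2}$.*

*Proof.* (a) By symmetry, let $x\ge J$, and let $b$ be an integer nearest to $x$. Then $J\le b\le m/2$, and all arguments are within 1 of $b$. The first $m-J$ pairs of factors contribute, in absolute value, at most

$$\prod_{j=J+1}^m\frac{(|j-b|+1)(j+b+1)}{j^2}=\frac{J!^2\,(b-J)!}{(b+J+1)!}\cdot\frac{(m-b+1)!\,(m+b+1)!}{m!^2}.$$

The first fraction is at most $J!^2/(2J+1)!\le4^{-J}$. The second is at most

$$2m^2\prod_{k=1}^b\frac{m+k}{m-b+k}\le2m^2e^{2b^2/m}.$$

Each of the remaining $2m$ pairs is positive and at most $(1+1/m)^2-b^2/m^2\le\exp(3/m-b^2/m^2)$. Together they contribute at most $e^{6-2b^2/m}$, which proves (a).

(b) All factors are positive. The pair with root $\rho$ is at most

$$\Big(1+\frac1{J\rho}\Big)^2-\frac{x^2}{\rho^2}\le\exp\Big(\frac3{J\rho}-\frac{x^2}{\rho^2}\Big).$$

Now use $\sum_k1/\rho_k\le2+\log m\le C\sqrt J$.

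(c) The same pair is at least $1-u\ge e^{-u-u^2}$, where $u=2/(J\rho)+x^2/\rho^2\le1/2$. The sum of $u^2$ over all pairs is at most $C(1+x^4)/J^3\le CJ^{-3/5}$. ∎

Call a cell $\nu$ *near* the instant $\tau$ if $|mz^{i,j}(\xi_\tau)/16-\nu^{i,j}|<J$ for all $i\le n$ and $j\le N$. Let $w_\nu(\tau)$ be the mean of (5) for a test that starts after instant $\tau$. Let $\kappa_\nu(\tau)$ equal $w_\nu(\tau)$ for near cells and 0 for the others.

**Lemma 3.** *Uniformly in $\tau$ and in the environment, as $\delta\to0$,*

$$\kappa_\nu\ge0,\qquad\sum_\nu\kappa_\nu=1+o(1),\qquad\sum_\nu|w_\nu-\kappa_\nu|\le\vartheta .$$

*If one cell is near both $\tau$ and $\tau'$, then $|\theta_\tau-\theta_{\tau'+W}|\le Cr$.*

*Proof.* The variables $Z^{i,j}_k$ are independent. Each has mean $z^{i,j}(\xi_t)$, where $t$ is the instant of its measurement, whatever the noise is. Since $Q$ is multi-affine, $w_\nu$ is obtained by substituting these means into (5).

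During a test, each resulting argument differs from $x=mz^{i,j}(\xi_\tau)/16-\nu^{i,j}$ by at most $CmW\delta\le CN\delta^{1/10}\le1/J$. Also $|x|\le3m/8$. So Lemma 2 applies, and $\kappa_\nu\ge0$.

By Lemma 2(b),(c) and comparison with the Gaussian integral, the sum of $Q$ over the near values of one coordinate $\nu^{i,j}$ is $\sqrt{\pi J}(1+O(J^{-1/2}))$. Hence $\sum_\nu\kappa_\nu=(1+O(J^{-1/2}))^{nN}=1+o(1)$.

For a cell that is not near, one of the $nN$ factors of $w_\nu$ is at most $Cm^24^{-J}$ in absolute value, and the others are at most 1. There are at most $m^{nN}=e^{O(N^2)}$ cells, which gives the third bound.

The last claim follows from Assumptions 1 and 2, since $N\ge K$ and $W\delta\le r$. ∎

**Lemma 4.** *For every $\gamma>0$, some finite mixture of rules of a common length has worst-case squared error at most $V(f,\delta)^2+\gamma$.*

*Proof.* Choose $T_0$ and $\mathcal A$ with $R_{T_0}(\mathcal A,f,\delta)^2\le V^2+\gamma/2$. The deterministic environments of length $T_0$ form a compact set, on which the squared error of each rule is continuous. By the minimax theorem, it suffices to show that, under every prior, the infimum of the Bayes risks of the rules is at most $V^2+\gamma/2$.

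Fix a prior. Some value of the seed turns $\mathcal A$ into a deterministic algorithm whose Bayes risk is at most $V^2+\gamma/2$. It has finitely many decision maps. By the theorems of Lusin and Tietze, each agrees with a continuous $X$-valued map outside a set of arbitrarily small probability under the law of its argument. The original and modified runs then coincide with probability arbitrarily close to 1.

The measurements are bounded, so the continuous maps can be approximated uniformly by projected rational polynomial maps. By induction on time, the runs converge uniformly, and so do the risks. ∎

We now prove the theorem. We let $T\to\infty$ first, and all bounds are uniform in the environment. Write $\operatorname{av}_e$ for the average over the working instants of epoch $e$, and $\Theta_e$ for the table used in that epoch.

*Step 1: the table is accurate.* Put

$$b_e=\operatorname{av}_e\sum_\nu\kappa_\nu(\tau)\,|\Theta_e(\nu)-\theta_\tau|^2 .$$

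We claim that

$$\limsup_{T\to\infty}\frac1E\sum_e\mathbb E\,b_e\le Cr^2 . \tag{11}$$

The increments $\hat w_\nu\hat F(x)$ are independent across epochs. Their bound and the number of pairs $(\nu,x)$ do not depend on $T$. By Kolmogorov's inequality, with probability tending to 1 all their partial sums are within $\vartheta E$ of their means. On this event, Lemma 3 shows that $\Theta_e(\nu)$ minimizes over $x\in\Gamma$ an expression of the form

$$\sum_{e'<e}\operatorname{av}_{e'}\Big[\kappa_\nu(\tau')\Big(F_{\xi_{\tau'+W}}(x)+\sum_iv^i_{\tau'+W}\Big)\Big]+O(\vartheta E). \tag{12}$$

Call $\nu$ *mature* in epoch $e$ if $\sum_{e'<e}\operatorname{av}_{e'}\kappa_\nu\ge\sqrt\vartheta E$. Suppose that $\nu$ is mature and near $\tau$, and let $x^*\in\Gamma$ be nearest to $\theta_\tau$. Every loss with positive weight in (12) has its minimizer within $Cr$ of $\theta_\tau$.

Let $|x-\theta_\tau|>C'r$, with $C'$ a large constant. By Assumption 3, each of these losses is larger at $x$ than at $x^*$ by at least $r^q/K$. The weights are nonnegative, and $\sqrt\vartheta\,r^q/\vartheta\to\infty$. So $x$ cannot minimize (12), and $|\Theta_e(\nu)-\theta_\tau|\le C'r$.

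The total weight of immature cells over all epochs is at most $m^{nN}(\sqrt\vartheta E+2)$. Since $m^{nN}\sqrt\vartheta\le r^2$, (11) follows.

*Step 2: the charges measure the true error.* Let $\ell_e(k)$ be the squared error, averaged over the agents and the working instants, that $\pi_k$ would have if run throughout epoch $e$. It is deterministic. Given the earlier epochs, the mean charge of $\pi_k$ is

$$\tilde\ell_e(k)=\operatorname{av}_e\sum_\nu w_\nu(\tau)\frac1n\sum_i|\hat\theta^i_\tau(\pi_k)-\Theta_e(\nu)|^2 .$$

For $0<\lambda\le1$ we have

$$\big||a-\Theta|^2-|a-\theta|^2\big|\le\lambda|a-\theta|^2+\tfrac2\lambda|\Theta-\theta|^2 .$$

With $\lambda=\delta^{1/15}$, Lemma 3 gives

$$|\tilde\ell_e(k)-\ell_e(k)|\le o(1)\,\ell_e(k)+2b_e/\lambda+C\vartheta . \tag{13}$$

The last two terms do not depend on $k$. By (11), their expected long-run average is $O(\delta^{11/15})=o(\delta^{2/3})$.

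*Step 3: selection.* The charges are bounded in absolute value by $H$ times a constant independent of $T$. So the regret of exponential weights per epoch tends to zero as $T\to\infty$.

For large $T$, the mixture of Lemma 4 involves only $\pi_1,\dots,\pi_H$. Each restart faces an admissible environment. Hence some $k\le H$ satisfies $E^{-1}\sum_e\ell_e(k)\le V^2+\gamma$.

Test blocks, spare instants and the incomplete epoch occupy a vanishing fraction of the time, and all squared errors are at most $d$. Take expectations in the regret bound, apply (13) on both sides, and let $\gamma\to0$. This gives

$$\limsup_{T\to\infty}R_T(\mathrm B,f,\delta)^2\le(1+o(1))V^2+o(\delta^{2/3}).$$

By Theorem 2(a), $V\ge c_f\delta^{1/3}$. By definition, $R_T(\mathrm B,f,\delta)\ge V$. The theorem follows. ∎

### D. Proof of Theorem 4

Use the two families (10) with $w(\xi)=\pm(h-|\xi|)_+$, where $h=c\,\delta^{1/(2q+1)}$ and $c$ is small. They coincide at the *rest state* $(h,0,\dots,0)$. An *excursion* goes from this state to 0 and back, within a slot of $2\lceil h/\delta\rceil$ instants.

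Given the path, let the noises be independent, with density $\varphi$ during excursions and uniform on $[-c_v,c_v]$ otherwise. Divide time into windows, the $k$-th consisting of $G_k$ slots. Independently in each window, place one excursion in a uniformly random slot.

We first show that the windows can be made almost indistinguishable from permanent rest. During an excursion the losses differ from those at rest by at most $Kh\le c_v/2$. So the likelihood ratio of an excursion slot to a rest slot exists, and is bounded by a finite number $D$ independent of the past and the seed.

Given the past, the likelihood ratio of window $k$ to permanent rest is the average of $G_k$ such ratios. Under permanent rest, these ratios minus one are martingale differences. The conditional total variation distance is therefore at most $D/\sqrt{G_k}$.

Choose $G_k$ with $\sum_kD/\sqrt{G_k}\le1/8$. Under either family, the law of the seed and the data before window $k$ is then within $1/8$ of the law under permanent rest. So the two laws are within $1/4$ of each other.

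Now condition on the slot chosen in window $k$. Over that excursion, $\sum\gamma_t^2\le C(h/\delta+1)h^{2q}\le c_0$. By Lemma 1, applied conditionally on the past, the two laws are within $3/4$ of each other up to the instant $t_k$ at which the state reaches 0. The two minimizers at $t_k$ are $2\eta h$ apart.

By the two-point bound, one of the families has an expected squared error of at least $c'h^2$ at $t_k$ for infinitely many $k$. The errors are bounded. The reverse Fatou lemma, applied to the random choice of slots, therefore gives a fixed path along which the upper limit of the mean squared error is at least $c'h^2$. ∎
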